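# Online Bin Packing with Known Departure Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Li (2021) showed that knowing when the input ends reduces the regret of stochastic online bin packing to $O(\sqrt T)$ for every size distribution. We ask what can replace this knowledge in a system that never ends. Items arrive as a Poisson process, cannot be moved, and leave after exponential times. The size distribution is arbitrary, and the departure rates may depend on the sizes within a fixed range $[1,\beta]$. Here $T$ is the mean number of items present, and regret is the long-run average excess over an optimal repacking of those items. Suppose each item announces its stay on arrival and overruns the announcement by an independent exponential time of mean $\delta\le1/\beta$. We prove that the minimax regret is
$$\Theta\big(\sqrt T+\sqrt{\delta T}\,\log^{3/4}T\big),$$
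with constants depending only on $\beta$. Known departure times therefore remove every logarithmic factor, and an error of $O(\log^{-3/2}T)$ is necessary and sufficient for this. The upper bound is attained by an algorithm that knows only $\beta$ and $\delta$. It reuses the slots of an offline packing and steers short-lived items so that they cancel the fluctuations of the other items.

## 1 Introduction

In online bin packing, each item must be placed in a unit bin as soon as it arrives. In applications such as the placement of virtual machines, the items also leave. The system runs indefinitely, and its cost is the average number of nonempty bins. We study this problem with random items and no migration. We compare an algorithm with a packing that is recomputed optimally at every instant, and call the difference its *regret*.

| | Regret | Sizes | Departures | Remarks |
|---|---|---|---|---|
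| Shor (1986, 1991) | $\Theta(\sqrt{T\log T})$ | Unif$[0,1]$ | None | Unknown $T$ |
| Rhee and Talagrand (1993) | $O(\sqrt T\log^{3/4}T)$ | General | None | Unknown $T$ |
| Liu and Li (2021) | $O(\sqrt T)$ | General | None | Known $T$ |
| Stolyar and Zhong (2021) | $o(T)$ | Fixed finite set | Unannounced | Randomized greedy |
| Hong et al. (2023) | $O(\sqrt T)$ | Fixed finite set | Unannounced | Instance-dependent constant |
| Coffman and Leighton (1989) | $O(\sqrt T\log^{3/4}T)$ | General | Unannounced | Waste in storage allocation |
| This paper | $\Theta(\sqrt T)$ | General | Known | Minimax |
| This paper | $\Theta(\sqrt T+\sqrt{\delta T}\log^{3/4}T)$ | General | Error $\delta$ | Minimax |

*Table 1: Average-case results. Without departures, $T$ is the number of items; with departures, it is the mean number present. The last two rows assume Poisson arrivals and exponential stays with rates in a fixed range.*

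Table 1 lists the closest results, which fall into three groups.

**No departures.** Liu and Li (2021) pack past items offline and put each new item in the smallest vacant slot that fits it. With a known horizon, their algorithm can open the bins of a whole phase at once. Only the one-dimensional fluctuation of the sizes then matters, and the logarithm in Shor's lower bound disappears. Departures undo this simplification, because slots become vacant one at a time.

**Finitely many sizes.** The model with Poisson arrivals and type-dependent exponential stays was developed by Stolyar (2013) and Stolyar and Zhong (2021). Hong et al. (2023) obtain an $O(\sqrt T)$ gap when the rates are known. These results fix a finite set of types before $T$ grows, so they give no bound that is uniform over size distributions.

**General sizes with departures.** Coffman and Leighton (1989) study the related problem of allocating contiguous storage. They reuse a fixed set of slots and bound the waste by up-right matching in the plane of time and size. Our rate equals theirs when the announcements carry no information, and we do not regard that endpoint as our contribution. Our question is whether information about departures can break the up-right matching barrier.

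### 1.1 Our Contribution

Our theorems assume Poisson arrivals and exponential stays with rates in $[1,\beta]$. Each stay exceeds its announcement by an independent exponential error of mean $\delta\le1/\beta$.

- **Known departure times.** For $\delta=0$ we obtain regret $O(\sqrt T)$, uniformly over all joint laws of size and rate. A three-size instance, whose probabilities depend on $T$, shows that this order is optimal.
- **The value of accuracy.** For every $\delta$ we obtain regret $O(\sqrt T+\sqrt{\delta T}\log^{3/4}T)$. The matching worst-case lower bound covers all online algorithms, whether or not they use slots.
- **Unknown distribution.** The same long-run bound holds when the arrival rate and the joint law are unknown.

Placing an item in an oversized slot helps to cancel a fluctuation in demand. The speed of this correction depends on how many items are steered per unit time, while its cost also depends on how long they stay. Short-lived items thus provide fast correction at low cost. We assign progressively shorter stays to progressively larger scales of size, so that both the costs and the remaining errors are summable.

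### 1.2 Other Literature

In the worst-case model, known departure times are called clairvoyance, and the optimal competitive ratio grows with the spread of the stays (Azar and Vainstein 2017). For recent stochastic results without departures, see Ayyadevara et al. (2022) and Darmasubramanian et al. (2026).

Several ingredients of our proof have precedents. Correcting imbalances on dyadic intervals appears in Ajtai et al. (1984), Dwivedi et al. (2019) and Bansal and Feldheim (2022). Bansal and Kuszmaul (2022) obtain polylogarithmic imbalance with deletions. Tsitsiklis and Xu (2012) show the value of a small amount of flexibility, and Hong et al. (2023) use placeholder jobs. The backward path in Section 2.2 resembles the last-passage formula for tandem queues (Glynn and Whitt 1991).

Section 2 presents the model, the algorithm and an overflow inequality. Section 3 proves the upper bound for a known distribution. Section 4 removes that knowledge and proves the lower bounds. Section 5 discusses the scope of the results.

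## 2 Model Setup and Algorithm

Fix $\beta\ge1$ and $\delta\in[0,1/\beta]$, with $1/0=\infty$. For a rate $r\le1/\delta$, let $G_r$ be the law with mass $r\delta$ at zero and density $(1-r\delta)re^{-ra}$ on $a>0$. If $A\sim G_r$ and $\xi\sim\mathrm{Exp}(1)$ are independent, then $A+\delta\xi\sim\mathrm{Exp}(r)$. Laplace transforms verify this and show that $G_r$ is the only such law (see Gaver and Lewis 1980).

Items arrive as a Poisson process of rate $\lambda$ on the real line. Independently, each item has a size $X\in(0,1]$ and a rate $R\in[1,\beta]$, drawn from an arbitrary joint law. It has an *announcement* $A\sim G_R$ and stays for time $A+\delta\xi$. An algorithm sees $X$ and $A$ on arrival, packs the item irrevocably, and sees the departure when it happens. For $\delta=0$ the stays are known exactly. For $\delta=\beta=1$ the announcements carry no information.

The algorithm starts at time $0$. The items present then occupy separate bins, and their arrival times, sizes and announcements are known. Let $\mathcal X(t)$ be the multiset of sizes present at time $t$. Its cardinality $n(t)$ is Poisson with mean $T=\lambda\mathbb E[1/R]$, and we assume $T\ge2$. If $N(t)$ is the number of nonempty bins, then
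$$\mathrm{Reg}:=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\big[N(s)-\mathrm{OPT}(\mathcal X(s))\big]\,ds .$$
We write
$$\rho:=\sqrt T+\sqrt{\delta T}\log^{3/4}T .$$
The positive constants $C$ and $\kappa$ depend only on $\beta$ and may change from line to line. In the upper bound we assume that $T$ exceeds such a constant. Otherwise a private bin for every item suffices.

Let $F(x)=\lambda\mathbb E[\mathbf 1\{X\le x\}/R]/T$ be the size distribution of the items present. Doob's inequality gives
$$\mathbb E\Delta(t)\le2\sqrt T,\qquad \Delta(t):=\sup_x\big|\,|\mathcal X(t)\cap(x,1]|-T(1-F(x))\big|.\tag{1}$$
For any two multisets of sizes,
$$\mathrm{OPT}(\mathcal A)\le\mathrm{OPT}(\mathcal B)+\sup_x\big(|\mathcal A\cap(x,1]|-|\mathcal B\cap(x,1]|\big).\tag{2}$$
Indeed, if the supremum is $k$, give private bins to the $k$ largest items of $\mathcal A$. Then put its $(k+i)$-th largest item in the place of the $i$-th largest item of $\mathcal B$.

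Until Section 4, the algorithm knows $\lambda$ and the law of $(X,R)$.

**Columns and blocks.** Set
$$J=\lceil4\log_2\log T\rceil,\qquad m=2^J\lceil2^{-J}\sqrt T\rceil,\qquad L=T/m .$$
Thus $2^J\asymp\log^4T$ and $L\le\sqrt T\le m\le2\sqrt T$. The *template* is an optimal packing of $\lceil L\rceil$ slots of size $F^{-1}(c/m)$ for each $c\in[m]$. The slots with index $c$ form *column* $c$. At most $T(1-F(x))+m+L+1$ slots are larger than $x$. By (1) and (2), the number of template bins is at most
$$\mathbb E\,\mathrm{OPT}(\mathcal X(0))+C\sqrt T.\tag{3}$$

For $1\le j\le J$, divide the columns into consecutive *level-$j$ blocks* of $2^j$ columns. A block $I$ has two halves $I^+$ and $I^-$.

Each item draws $U$ uniformly from $[F(X-),F(X)]$, and its *home* is column $\lceil mU\rceil$. Almost surely $X=F^{-1}(U)$, so the item fits every slot in or above its home. Among the items present, $U$ is uniform on $(0,1)$.

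**Classes.** Define
$$\mu_*=\min\{1/\delta,\ \beta\log^{3/2}T\},\quad p_*=\frac1{4\mu_*},\qquad \mu_j=\min\{\beta2^{j/4},\mu_*\},\quad p_j=\frac{2^{-7j/8}}{8\beta}.$$
All these rates lie in $[\beta,1/\delta]$, and $\sum_kp_k\mu_k\le1/2$, where $k$ ranges over $\{1,\dots,J,*\}$.

**Lemma 1.** *Each item can be given a random class in $\{0,1,\dots,J,*\}$, based only on $(U,A)$, with the following properties.*

1. *For $k\ne0$, items of class $k$ arrive at rate $p_kT$, with uniform $U$ and independent $\mathrm{Exp}(\mu_k)$ stays.*
2. *Given $U$ and class $0$, the stay has hazard rate at least $1/2$.*
3. *Every home has the same mean number of class-$0$ items present, and receives them at rate at most $\beta L$.*

*Proof.* The arrival rate of items with $R=r$ is $r$ times their mean population. Hence $(U,A)$ has arrival intensity $T\,du\,\Lambda_u(da)$, where $\Lambda_u$ is an average of the measures $rG_r$ with $r\in[1,\beta]$. Comparing atoms and densities gives $G_\mu\le\mu G_r$ for $\mu\in[\beta,1/\delta]$. Therefore $\sum_{k\ne0}p_kG_{\mu_k}\le\Lambda_u/2$.

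Assign class $k\ne0$ with probability $p_k\,(dG_{\mu_k}/d\Lambda_U)(A)$, and class $0$ otherwise. This gives property 1, and property 3 follows by subtraction.

Given $U$, the stay has a density $g$ with hazard rate at least $1$. Its restriction to class $0$ lies between $g/2$ and $g$, which gives property 2. ∎

We call the items of class $*$ *fillers* and all other items *regular*. Algorithm 1 first gives an item an *entry column* and then looks for a slot. Let $Z_c(t)$ and $Y_c(t)$ count the regular items and the fillers present with entry column $c$, wherever they were finally packed. Let $\bar Z_c$ be the average of the $Z$'s over the level-$J$ block containing $c$, and put
$$o_c=Y_c+\bar Z_c-L .$$

> **Algorithm 1: Overflow with Short-Stay Steering**
>
> Compute the template. For each arriving item:
>
> 1. Draw its home and its class.
> 2. Choose its entry column.
>    - *Class $0$:* use the home.
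>    - *Class $j\in[J]$:* let $I$ be the level-$j$ block following the one that contains the home. The last block *wraps* to the first. Choose the half of $I$ with smaller $\sum_cZ_c$, taking $I^+$ in a tie. Use a uniformly random offset within that half.
>    - *Filler:* use the lowest column $c$ in or above the home with $o_c<0$. If there is none, use a private bin and skip Step 3.
> 3. Reserve a vacant slot in the lowest possible column in or above the entry column, until the item leaves. Pack the item there. If there is no such slot, or if the item wrapped, pack it in a private bin instead.
>
> Items present at time $0$ go through these steps at that time, in order of arrival, but remain in their own bins.

A wrapped item keeps its reservation as a placeholder. Steps 1 and 2 never inspect the slots, and the announcement is used only in Step 1. In the upper bound, intensities refer to the filtration generated by past arrivals, departures, values of $U$, classes and offsets. The algorithm is adapted to this filtration, and every item leaves with intensity at least $1/2$.

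### 2.1 Staircase Discrepancy

A subset of the unit square is a *staircase* if it is closed under moving left and moving up.

**Proposition 1** (Shor 1986; Rhee and Talagrand 1988; Leighton and Shor 1989). *Let $\Pi$ be a uniform Poisson process on the unit square with sufficiently large mean $n$. With suprema over staircases $S$,*
$$\kappa\sqrt n\log^{3/4}n\le\mathbb E\sup_S\big(\Pi(S)-n|S|\big)\le\mathbb E\sup_S\big|\Pi(S)-n|S|\big|\le C\sqrt n\log^{3/4}n .$$

The result is often stated for the number of unmatched points in a maximum up-right matching with an independent copy $\Pi'$. By Hall's theorem, the number of unmatched points of $\Pi$ is $\sup_S(\Pi(S)-\Pi'(S))$. Jensen's inequality and the triangle inequality give the centered form. Complementing $S$ and rotating the square exchanges the two signs at a cost of $O(\sqrt n)$, and Poissonization has the same cost.

### 2.2 A First Analysis of the Packing Dynamic

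The algorithm contains two upward searches: that of the fillers, and that of Step 3. In either one, let $Q_c$ count the items present that were pushed past column $c$. The next inequality applies to both.

**Proposition 2.** *Let $Q_0\equiv0$. Let $Q_1,\dots,Q_m$ be integrable, right-continuous, nonnegative integer processes with unit jumps. Suppose $Q_c$ jumps down with intensity at least $\mu Q_c$. Let $e_1,\dots,e_m$ be processes such that $Q_c\le Q_{c-1}+e_c$ just after each upward jump of $Q_c$. Put $h=1/\mu$ and*
$$W(t)=\max_{0\le a\le m}\ \sup_{t-h\le\tau_{a+1}\le\dots\le\tau_m\le t}\ \sum_{c>a}e_c(\tau_c),\qquad W'(t)=\max_{0\le a\le m}\big(Q_a(t)-Q_m(t)\big).$$
*Then, for $t\ge h$,*
$$\tfrac54\,\mathbb EQ_m(t)\le\mathbb EQ_m(t-h)+\mathbb EW'(t-h)+\tfrac54\,\mathbb EW(t)+4m .$$

*Proof.* Set $\tau_{m+1}=t$. For $c=m,m-1,\dots$, let $\tau_c$ be the last upward jump time of $Q_c$ in $(t-h,\tau_{c+1}]$. Stop at the first index $a\ge0$ with no such jump, and set $\tau_a=t-h$.

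On $(\tau_c,\tau_{c+1}]$ the process $Q_c$ only decreases, say by $D_c$. For $c>a$,
$$Q_c(\tau_{c+1})\le Q_{c-1}(\tau_c)+e_c(\tau_c)-D_c .$$
Summing these inequalities and writing $D=\sum_{c\ge a}D_c$, we obtain
$$Q_m(t)\le Q_m(t-h)+W'(t-h)+W(t)-D.\tag{4}$$
Summing only over the indices above a given $c\ge a$, we also obtain
$$Q_c(s)\ge Q_m(t)-W(t)\qquad\text{for }s\in[\tau_c,\tau_{c+1}].\tag{5}$$

The path just constructed depends on the departures, so we bound $D$ from below by a union bound. Cut $(t-h,t]$ into $2m$ equal cells. A *pattern* $\omega$ is a set of cells with nondecreasing labels in $\{0,\dots,m\}$. There are at most $2^{2m}\binom{3m}{m}\le2^{5m}$ patterns.

For a fixed pattern, let $D_\omega$ count the downward jumps of $Q_c$ in the cells labeled $c$, summed over $c$. Let $B_\omega$ be the corresponding integral of $\mu Q_c$. Since $1-e^{-1}\ge1/2$, the exponential supermartingale of a counting process gives $\mathbb E\exp(B_\omega/2-D_\omega)\le1$. By Jensen's inequality,
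$$\mathbb E\max_\omega\,(B_\omega/2-D_\omega)\le5m\log2\le4m .$$

At least $m$ cells lie inside a single interval $(\tau_c,\tau_{c+1}]$. Labeling each by its $c$ gives a pattern with $D_\omega\le D$. By (5), it also has $B_\omega\ge(Q_m(t)-W(t))/2$. Hence
$$\mathbb ED\ge\tfrac14\mathbb E[Q_m(t)-W(t)]-4m,$$
and (4) completes the proof. ∎

Thus the overflow is controlled by the column loads read along *monotone* sequences of times. Bounding each load separately at its worst time would lose a logarithm, and Proposition 2 lets us avoid doing so.

## 3 Analysis for a Known Distribution

### 3.1 Fluctuations of the Blocks

Write
$$\nu_j=2^jL,\qquad\lambda_j=p_j\nu_j,\qquad b_j=\lambda_j/\mu_j,\qquad b_*=p_*L/\mu_* .$$
Class-$j$ items enter each level-$j$ block at rate $\lambda_j$, and their mean number there is $b_j$. Also $\mathbb E\bar Z_c=L-b_*$.

For a level-$j$ block $I$, decompose its imbalance as
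$$z_I:=\sum_{c\in I^+}Z_c-\sum_{c\in I^-}Z_c=V'_I+V''_I-2K_I .$$
The three terms are defined as follows.

- $K_I$ counts the class-$j$ items in $I^-$.
- $V'_I$ is the contribution of the classes below $j$, plus the total number of class-$j$ items in $I$.
- $V''_I$ is the contribution of the classes $j+1,\dots,J$.

We use three observations.

**(O1)** An item's contribution to $V'_I$ is determined by its own class, home, arrival time and stay. Thus $V'_I$ is a stationary signed count of Poisson points. Its mean is $b_j$, because every lower class has equal means in the two halves.

**(O2)** Condition on all item data except the last $j$ binary digits of the offsets. This determines the level-$j$ block of every regular item. Indeed, a class $k>j$ consults only the loads of level-$(k-1)$ blocks, so the claim follows by induction over arrivals. Under this conditioning, the signs in the $V''_I$ are independent and fair.

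**(O3)** Choose a deterministic time interval for each level-$j$ block, and let $h$ be their total length. Let $\mathcal N$ count the arrivals and departures of regular items in each block during its interval, summed over blocks. Then
$$\mathbb Ee^{\theta\mathcal N}\le e^{C\theta\nu_jh}\qquad(0\le\theta\le1).$$
To see this, note that an item's own data, including its offset, leave at most two candidates for its level-$j$ block. Counting it in both bounds $\mathcal N$ by a Poisson sum with summands at most $4$ and mean at most $C\nu_jh$. The exponential formula for Poisson sums gives the claim.

Set $H=\log^3T$ and $w=\log^{5/4}T/(p_*L)$. Note that $1\le Lw\le4\beta\log^{11/4}T$.

**Lemma 2.** *Fix $t>H$. With probability at least $1-T^{-2}$, the following hold throughout $[t-H,t]$.*

1. *For each $j$ and each level-$j$ block, $|V'_I+V''_I-b_j|\le b_j/2$ and $K_I\le2b_j$.*
2. *For each column, $\bar Z_c\le L-b_*/2$.*
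3. *Each $\bar Z_c$ changes by at most $1/2$ between times at most $w$ apart.*
4. *Each $Y_c$ jumps down in every interval of length $w$ on which $Y_c\ge b_*/2$.*

*Proof.* Take a time grid of mesh $T^{-5}$. The probability that some cell contains two arrivals or departures is $O(HT^{-3})$. For properties 1–3 it therefore suffices to treat grid points, allowing half the stated deviations.

The counts in properties 1 and 2 have variance at most $C\nu_J$, and $\min_kb_k^2/\nu_J\ge T^{1/3}$. Bernstein's inequality for Poisson sums, together with Hoeffding's inequality under (O2), bounds each failure probability by $C\exp(-\kappa T^{1/3})$. For $K_I$, we use the total class-$j$ population of $I$, which is Poisson with mean $b_j$.

For property 3, the regular arrivals and the regular departures of a level-$J$ block are both Poisson processes, with the same rate, at most $C\nu_J$. Over a time at most $2w$, either count deviates from its mean by more than $2^J/8$ with probability at most
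$$2\exp\big(-\kappa2^J/(Lw)\big)\le2\exp(-\kappa\log^{5/4}T).$$

If property 4 fails, then on some interval of length $w/2$ starting at a grid point, $Y_c\ge b_*/2$ and $Y_c$ does not jump down. For a fixed interval this has probability at most $\exp(-\mu_*b_*w/4)=\exp(-\frac14\log^{5/4}T)$.

A union bound over polynomially many events finishes the proof. ∎

### 3.2 Column Loads along Monotone Times

The following proposition is the core of the analysis. Along the worst monotone sequence of times, the expected excess is only a constant per column.

**Proposition 3.** *For $t>H$,*
$$\mathbb E\sup_{t-2\le\tau_1\le\dots\le\tau_m\le t}\ \sum_{c=1}^m\Big(o_c(\tau_c)^++\big|Z_c(\tau_c)-\bar Z_c(\tau_c)\big|\Big)\le Cm .$$

*Proof.* The sum is at most four times the number of items present at some time in $[t-2,t]$. That number has second moment $O(T^2)$. By Cauchy–Schwarz, the failure of Lemma 2 contributes $O(1)$. Steps 1 and 2 work on the event of that lemma.

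*Step 1: the fillers.* While $o_c\ge0$, column $c$ admits no filler, and $Y_c\ge b_*/2$ by property 2. By properties 3 and 4, $o_c$ then falls by at least $1/2$ over each stretch of length $w$. It rises by at most $1/2$ over a shorter stretch.

The admission rule keeps $Y_c\le L+1$, so $o_c(t-H)\le L+1$. Since $Lw=o(H)$, the value $o_c$ is negative at some time in $[t-H,t-2]$. Whenever it becomes nonnegative again, it starts below $1$. Hence $o_c\le2$ on $[t-2,t]$.

*Step 2: a restoring drift.* Fix $j$, and write $b=b_j$ and $\nu=\nu_j$. For a level-$j$ block $I$, consider the martingale
$$M_I(s)=K_I(s)-K_I(t-H)-\int_{t-H}^s\big(\lambda_j\mathbf 1\{z_I>0\}-\mu_jK_I\big)\,du,$$
stopped as soon as $K_I>2b$. By property 1, it is not stopped by time $t$.

The same property shows that $K_I<3b/4$ when $z_I>0$, and $K_I\ge b/4$ otherwise. In both cases the drift of $-2K_I$ pushes $z_I$ toward the other case at speed at least $\lambda_j/2$.

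For $\tau\in[t-2,t]$, look back to the last change of $\mathbf 1\{z_I>0\}$. At that time $|z_I|\le1$. If there was no change after $t-H$, use instead $|z_I(t-H)|\le4b\le\lambda_j(\tau-t+H)/4$. In either case,
$$|z_I(\tau)|\le1+\Gamma_I^{V'}(\tau)+\Gamma_I^{V''}(\tau)+2\Gamma_I^{M}(\tau),\tag{6}$$
where, for a family of processes $\Phi=(\Phi_I)$,
$$\Gamma_I^\Phi(\tau)=\sup_{t-H\le s\le\tau}\Big(|\Phi_I(\tau)-\Phi_I(s)|-\frac{\lambda_j}{16}(\tau-s)\Big).$$

*Step 3: all blocks of one level together.* This step is unconditional. Number the level-$j$ blocks $1,\dots,n$, where $n=m2^{-j}$. We claim that for $\Phi\in\{V',V'',M\}$,
$$\mathbb E\sup_{t-2\le t_1\le\dots\le t_n\le t}\sum_I\Gamma^\Phi_I(t_I)\le Cmj2^{-j/8}.\tag{7}$$

Take deterministic intervals $[s_I,t_I]\subset[t-H,\infty)$ of total length $h$, signs $\epsilon_I$, and $\theta\in[0,1]$. For a constant $C_1\ge1$,
$$\mathbb E\exp\Big(\theta\sum_I\epsilon_I\big(\Phi_I(t_I)-\Phi_I(s_I)\big)\Big)\le e^{C_1\theta^2\nu h},\qquad \mathbb E\exp\Big(\sum_I\operatorname*{osc}_{[s_I,t_I]}\Phi_I\Big)\le e^{C_1\nu h}.\tag{8}$$
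We check the first inequality for each family.

- For $V'$, (O1) makes the sum a mean-zero Poisson sum with summands in $\{0,\pm1\}$ and variance at most $C\nu h$.
- For $V''$, (O2) bounds the expectation by $\mathbb Ee^{\theta^2\mathcal N/2}$, and (O3) applies.
- For $M$, each martingale has unit jumps at total rate at most $3\lambda_j$, and no two jump together. The exponential supermartingale applies.

The second inequality follows from (O3), because the oscillations sum to at most $\mathcal N+2\lambda_jh$.

Round all times down to the grid $t-H+\nu^{-1}\mathbb Z$. Let $O_I(s)$ be the oscillation of $\Phi_I$ on $[s,s+1/\nu]$, and put $q=p_j/16$. The supremum in (7) is at most $n$ plus the maximum of
$$\Sigma=\sum_I\Big[\epsilon_I\big(\Phi_I(t_I)-\Phi_I(s_I)\big)-qk_I+O_I(s_I)+O_I(t_I)\Big],\qquad k_I=\nu(t_I-s_I).$$
The maximum is over signs and grid points $s_I\le t_I$ with $(t_I)$ nondecreasing.

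For a fixed choice, apply Hölder's inequality with three factors and then (8). With $\theta=q/(6C_1)$, this gives
$$\mathbb Ee^{\theta\Sigma}\le\prod_I\exp\big(3C_1\theta^2k_I-\theta qk_I+C_1\big)=\prod_I\exp\big(C_1-\theta qk_I/2\big).$$
Summing over $\epsilon_I$ and $k_I\ge0$ gives at most $C/q^2\le C4^j$ per block.

The $t_I$ range over at most $2\nu+2$ grid points, and $\nu/n\le4^j$. By $\binom{a+n}{n}\le(e(a+n)/n)^n$, there are at most $(C4^j)^n$ nondecreasing sequences. Jensen's inequality now yields
$$\mathbb E\max\Sigma\le\theta^{-1}n\log(C16^j)\le Cnj2^{7j/8},$$
which proves (7).

*Step 4: summing the levels.* Passing from a level-$j$ block $I$ to one of its halves changes the average load by $\pm2^{-j}z_I$. Hence $|Z_c-\bar Z_c|\le\sum_{I\ni c}|z_I|/|I|$.

Given $(\tau_c)$, let $t_I$ be the time among $\{\tau_c:c\in I\}$ at which $|z_I|$ is largest. These times are nondecreasing within each level, and
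$$\sum_c|Z_c(\tau_c)-\bar Z_c(\tau_c)|\le\sum_{j=1}^J\ \sum_{I\text{ of level }j}|z_I(t_I)| .$$
By (6) and (7), this contributes at most $\sum_j(m2^{-j}+Cmj2^{-j/8})\le Cm$ in expectation. ∎

### 3.3 Regret Analysis

**Theorem 1 (Upper bound for a known distribution).** *Let $\beta\ge1$ and $\delta\in[0,1/\beta]$. For every law of $(X,R)$ on $(0,1]\times[1,\beta]$ and all $t\ge C\log^3T$, Algorithm 1 satisfies*
$$\mathbb EN(t)-\mathbb E\,\mathrm{OPT}(\mathcal X(t))\le C\big(\sqrt T+\sqrt{\delta T}\log^{3/4}T\big),$$
*where $C$ depends only on $\beta$.*

*Proof.* By (3) and stationarity, it remains to count private bins. They have four sources.

*Fillers without an entry column.* Let $Z_c^*$ count the fillers present with home $c$. Let $Q_c^*$ count those whose home is at most $c$ and whose entry column is above $c$ or does not exist. Then $Y_c=Q^*_{c-1}+Z^*_c-Q^*_c$.

When $Q_c^*$ jumps up, we have $o_c\ge0$. So Proposition 2 applies with $\mu=\mu_*$, $h=1/\mu_*$ and $e_c=Z_c^*+\bar Z_c-L$. Moreover,
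$$Q^*_a-Q^*_m=\sum_{c>a}(o_c-e_c).\tag{9}$$

Give each item an auxiliary column. For a filler this is its home. For a regular item it is a fresh uniform column of the level-$J$ block that it enters. That block depends only on the item's class and home, so the marked items form a Poisson process. The resulting column counts $\tilde Z_c$ have mean $L$. Averaging $\tilde Z_c-L$ over the fresh choices gives $e_c$.

For $t-h\le\tau_{a+1}\le\dots\le\tau_m\le t$,
$$\sum_{c>a}\big(\tilde Z_c(\tau_c)-L\big)=\sum_{c>a}\big(\tilde Z_c(t-h)-L\big)+\#\{\text{arrivals in }S\}-\#\{\text{departures in }S\},$$
where $S=\{(s,c):c>a,\ t-h<s\le\tau_c\}$. By Doob's inequality, the first sum on the right has expected maximal absolute value at most $2\sqrt T$.

The arrivals and the departures in the window are both Poisson processes, with the same intensity and total mean $\lambda/\mu_*$. Spread each column over an interval proportional to its rate. Both processes become uniform, and $S$ becomes a staircase. Proposition 1 and Jensen's inequality give
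$$\mathbb E\max_a\sup_\tau\Big|\sum_{c>a}e_c(\tau_c)\Big|\le2\sqrt T+C\sqrt{T/\mu_*}\,\log^{3/4}T\le C\rho .$$
This bounds $\mathbb EW$. Together with (9) and Proposition 3, it also bounds $\mathbb EW'$. Thus for $t>H+2$,
$$\mathbb EQ_m^*(t)\le\tfrac45\,\mathbb EQ^*_m(t-h)+C\rho .$$
Since $\mathbb EQ_m^*\le T$ at all times, $O(\log T)$ iterations give $\mathbb EQ_m^*(t)\le C\rho$.

*Items without a slot.* Let $Q_c$ count the items present whose entry column is at most $c$ and whose reserved slot is above $c$ or does not exist. Column $c$ has $Q_{c-1}+Z_c+Y_c-Q_c$ reserved slots. This number is at most $\lceil L\rceil$, with equality when $Q_c$ jumps up. So Proposition 2 applies with $\mu=1/2$ and
$$e_c=Z_c+Y_c-L=o_c+(Z_c-\bar Z_c).$$
Proposition 3 gives $\mathbb EW\le Cm$. Since $\sum_ce_c=n(t)-Q^*_m-T$, we also have
$$W'\le m+\sum_c(-e_c)^+=m+\sum_ce_c^++Q_m^*+T-n(t).$$
Hence $\mathbb EW'\le Cm+\mathbb EQ_m^*\le C\rho$. Another $O(\log T)$ iterations give $\mathbb EQ_m(t)\le C\rho$.

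*Wrapped items.* Their mean number is
$$\sum_{j\le J}b_j\le CL\sum_{j\le J}\big(2^{-j/8}+2^{j/8}/\mu_*\big)\le C\sqrt T\big(1+\sqrt{\log T}/\mu_*\big)\le C\rho .$$

*Initial items.* Their mean number at time $t$ is at most $Te^{-t}\le1$.

Adding the four bounds proves the theorem. ∎

The template need not be exactly optimal. The polynomial-time algorithm of Karmarkar and Karp (1982) adds only $O(\log^2T)$ bins.

## 4 Unknown Distributions and Lower Bounds

### 4.1 Unknown Distribution

**Theorem 2 (Upper bound for an unknown distribution).** *In the model of Section 2, there is an online algorithm that knows only $\beta$ and $\delta$ and has $\mathrm{Reg}\le C\rho$ for every arrival rate and every law of $(X,R)$.*

*Proof.* Round each size up to the nearest element of $\mathcal X(0)\cup\{1\}$. By (2), this raises the optimum at time $t$ by at most the largest number of items in an interval containing no point of $\mathcal X(0)$. That number is at most $2\Delta(t)+2\Delta(0)$, whose mean is at most $8\sqrt T$.

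Condition on the information at time $0$. Later arrivals form an instance with the same $T$ and a known finite set of sizes. The possible laws of $(X,A)$ on this set form a compact family in total variation, because $r\mapsto G_r$ is continuous in total variation on $[1,\beta]$. Estimate the law by the member closest to the empirical law in Kolmogorov distance. By the Glivenko–Cantelli theorem and compactness, the estimate converges almost surely in total variation. The empirical arrival rate also converges. So do the estimated mean populations of the finitely many sizes, and hence the estimated $T$ and expected optimum.

Divide time into episodes of length $n(0)+1$. In each episode, run a fresh copy of Algorithm 1 for the current estimate, using new bins and a simulated initial population. Use a private bin whenever a step is undefined.

The total variation distance between an episode's input and the input expected by the algorithm tends to zero. The number of nonempty bins never exceeds the number of items, so the difference in expected cost also tends to zero. By Theorem 1, the limiting integrated excess over the rounded optimum in one episode is at most
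$$C\rho\,(n(0)+1)+CT\log^3T.$$
The second term covers the start of the episode and the items left from earlier episodes. Divide by $n(0)+1$ and remove the conditioning by dominated convergence. Since $\mathbb E[1/(n(0)+1)]\le1/T$, the regret is at most $C\rho+C\log^3T+8\sqrt T\le C\rho$. ∎

### 4.2 Lower Bounds

**Theorem 3 (Lower bounds).** *Let $R\equiv1$ and $\delta\in[0,1]$, and let $T$ be sufficiently large. The following hold with absolute constants for every online algorithm, even one that knows the distribution.*

1. *If the sizes are uniform on $(1/3,2/3)$ and $\delta\ge C\log^{-3/2}T$, then $\mathrm{Reg}\ge\kappa\sqrt{\delta T}\log^{3/4}T$. This remains true if all future arrival times, sizes and announcements are revealed.*
2. *If the sizes $0.3$, $0.4$ and $0.7$ arrive at rates $(T-\sqrt T)/2$, $\sqrt T$ and $(T-\sqrt T)/2$, then $\mathrm{Reg}\ge\kappa\sqrt T$. This remains true if each exact stay is revealed on arrival.*

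*Proof of part 1.* A bin holds at most two items. Let $B(t)$ count the bins holding exactly one, so that $N=(n+B)/2$. Comparing with a symmetric grid of sizes in (2) gives $\mathbb E\,\mathrm{OPT}\le T/2+C\sqrt T$. It therefore suffices to bound the time average of $\mathbb EB$ from below.

Fix a window $(t_0,t_1]$ of length $\delta$. By Proposition 1, there is a nondecreasing function $\phi$, depending only on the arrival times and sizes in the window, such that
$$\mathbb E\#\{\text{arrivals in }S\}\ge\mathbb Ev+\kappa\sqrt{\delta T}\log^{3/4}(\delta T).\tag{10}$$
Here $S=\{(t,x):t_0<t\le t_1,\ x\ge\phi(t)\}$ and $v=T\int_{t_0}^{t_1}(1-F(\phi(t)))\,dt$.

Given all arrival times and sizes, the stays are independent $\mathrm{Exp}(1)$ variables. Hence (1) gives
$$\mathbb E\#\{\text{departures in }S\}=\mathbb E\int_{t_0}^{t_1}|\mathcal X(t)\cap[\phi(t),1]|\,dt\le\mathbb Ev+2\sqrt T.\tag{11}$$

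An arrival in $S$ either opens a bin or joins a lone item, of size $x'$ say. That item has been alone since time $t_0$, since it opened its bin, or since a partner of size $x$ left at some time $t$ in the window. In the last case, monotonicity gives $1-x'\ge\phi(t)$. So the partner's departure either lies in $S$, or satisfies $x<\phi(t)\le1-x'$.

Let $D$ count the departures of the latter kind, and let $O$ count the bins opened in the window. Each period of being alone ends with at most one arrival. Therefore
$$\#\{\text{arrivals in }S\}\le\#\{\text{departures in }S\}+B(t_0)+2O+D.\tag{12}$$

Now reveal in advance all arrivals, sizes, announcements and random choices of the algorithm. Then $\phi$ is known, and every item still leaves with intensity at most $1/\delta$.

At time $t$, a paired item with $x\ge\phi(t)$ has a partner with $x'\le1-\phi(t)$. Hence the number of paired items with $x<\phi(t)\le1-x'$ is at most
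$$|\mathcal X(t)\cap(0,1-\phi(t)]|-|\mathcal X(t)\cap[\phi(t),1]|+B(t)\le3\Delta(t)+B(t),$$
where we used the symmetry of $F$. With $\bar B=\delta^{-1}\int_{t_0}^{t_1}\mathbb EB(t)\,dt$, it follows that $\mathbb ED\le\bar B+6\sqrt T$.

A bin empties only when a lone item leaves, so the expected number of emptyings is at most $\bar B$. Since $\mathbb En(t)$ is constant,
$$\mathbb EO\le\tfrac12\big(\mathbb EB(t_1)-\mathbb EB(t_0)\big)+\bar B.$$
Combining these bounds with (10)–(12) yields
$$\kappa\sqrt{\delta T}\log^{3/4}(\delta T)\le\mathbb EB(t_1)+3\bar B+C\sqrt T .$$
Average over $t_0$. The hypothesis on $\delta$ gives $\log(\delta T)\ge\frac12\log T$ and absorbs the terms of order $\sqrt T$. ∎

*Proof of part 2.* Let $n_3,n_4,n_7$ count the items of the three sizes at time $t\ge1$. Let $P$ count the bins holding two items of size $0.4$. Weighting the three sizes by $(0,1,1)$ and by $(1,1,2)$ gives
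$$N\ge n_4+n_7-P,\qquad 3N\ge n_3+n_4+2n_7+P .$$
If $n_3\le n_7$, then $\mathrm{OPT}\le n_7+\lceil n_4/2\rceil$. If $n_3\ge n_7+2n_4$, then the bins $(0.7,0.3)$, $(0.4,0.3,0.3)$ and $(0.3,0.3,0.3)$ give $\mathrm{OPT}\le\lceil(n_3+n_4+2n_7)/3\rceil$. Thus
$$N-\mathrm{OPT}\ge\begin{cases}n_4/2-P-1,&n_3\le n_7,\\ P/3-1,&n_3\ge n_7+2n_4.\end{cases}\tag{13}$$

Put $s=t-0.01$. Write $n_3-n_7=\zeta_0+\zeta_1$, the contributions of the items that arrived before and after $s$. By Chebyshev's inequality, with probability at least $1/2$ all of the following hold:

- $|\zeta_0|\le2\sqrt T$;
- $0.8\sqrt T\le n_4\le2\sqrt T$;
- items of size $0.4$ arrive or leave at most $\sqrt T/10$ times in $(s,t]$.

The last condition gives $|P(t)-P(s)|\le\sqrt T/10$.

The variable $\zeta_1$ is independent of this event and $P(s)$ jointly. It is a difference of two independent Poisson variables with the same mean, of order $T$. So each of the events $\zeta_1\le-6\sqrt T$ and $\zeta_1\ge6\sqrt T$ has probability at least $\kappa$.

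If $P(s)\le\sqrt T/5$, use the first event and the first case of (13). Otherwise use the second event and the second case. Then $N-\mathrm{OPT}\ge\sqrt T/30-1$ with probability at least $\kappa/2$. Since $N\ge\mathrm{OPT}$ always, the bound follows. ∎

Theorems 2 and 3 together determine the rate.

**Corollary 1 (Minimax regret).** *Fix $\beta\ge1$. In the model of Section 2, for sufficiently large $T$ and uniformly in $\delta\in[0,1/\beta]$,*
$$\inf_{\text{online algorithms}}\ \ \sup_{\text{instances with mean population }T}\mathrm{Reg}=\Theta\big(\sqrt T+\sqrt{\delta T}\log^{3/4}T\big).$$
*In particular, the minimax regret is $O(\sqrt T)$ if and only if $\delta=O(\log^{-3/2}T)$.*

## 5 Discussions

The upper bound uses the stays only through Lemma 1. For $\delta=0$, that lemma also holds whenever the stay, given the size, has hazard rate in $[1,\beta]$, because then $\Lambda_u(da)\ge e^{-\beta a}\,da$. Theorem 1 therefore covers such laws as well.

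The method does need a supply of short stays. We do not know whether $O(\sqrt T)$ regret is possible for every size distribution when the stays are known but bounded away from zero. The threshold $\log^{-3/2}T$ is proved for exponential overruns, and other error models may behave differently. Our constants are large, and Theorem 2 gives no bound on the learning time. A practical version of short-stay steering is left for future work.
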